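# Half-sibling regression is almost invertible

Claude

*Autonomous unpublished manuscript*

## Abstract

Half-sibling regression removes a shared systematic error from a measurement by subtracting its regression on other measurements. We ask how much information about that error is destroyed when each of $d$ measurements is corrected in this way. For smooth, curved instrument responses, the answer converges to an explicit constant, while the information present grows like $\log d$. With high probability, the raw data can be restored exactly, up to a choice among the critical points of a random field. We also show that the least information retained by any correction whose total error is within $\varepsilon$ of optimal is $\frac k2\log(1/\varepsilon)+O(1)$, where $k$ is the dimension of the confounder.

## 1 Introduction

This paper studies what remains of a confounder after half-sibling regression has been applied to every variable of a data set.

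Schölkopf et al. (2015; 2016) proposed to recover a signal from a measurement by subtracting the conditional expectation of that measurement given others affected by the same noise. They proved that the error vanishes, under suitable conditions, as the number of predictors grows. Later work treats dependent signals (Shankar et al., 2019) and exoplanet imaging (Gebhard et al., 2022). The guarantees concern one target at a time. In the original application, however, every star is a potential target as well as a predictor, so the natural output is a corrected *catalog*.

Since each entry of that catalog converges to a quantity independent of the confounder $N$, one might expect the catalog to forget $N$. We show that it forgets almost nothing. The raw catalog holds $\frac k2\log d+O(1)$ nats about $N$, and the amount lost converges to a finite constant that does not depend on the distribution of the signals. For quadratic responses, the constant is zero.

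The closest precedent is Guttman (1953). His "anti-images," the residuals of the *linear* regression of each variable on the others, equal $\operatorname{diag}(\Sigma^{-1})^{-1}\Sigma^{-1}(X-E[X])$ with $\Sigma=\operatorname{Cov}X$, and are therefore an invertible function of the data. The map defined by conditional expectations has no such formula, and we will see that it can be many-to-one. The effect of curvature on moments of nonlinear least squares residuals was studied by Cook and Tsai (1985). Hamdan et al. (2023) showed empirically that regressing out an observed confounder can leak it. We are not aware of an earlier determination of the information lost by nonlinear half-sibling regression.

Section 2 contains the results and proofs, Section 3 works out examples, and Section 4 concludes.

## 2 Half-Sibling Regression on a Catalog

Let $N$ have density $\rho$ on a compact box $\Theta\subset\mathbb R^k$. We observe
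$$X_i=g_i(N)+Q_i,\qquad i=1,\dots,d,$$
or $X=g(N)+Q$ in vector form. The signals $Q_i$ are i.i.d., centered and independent of $N$, with density $e^{-V}$. We write $\psi=V'$ and $J=E[\psi(Q_1)^2]$. The densities of $X$ and $Q$ are $p_X$ and $p_Q$.

**Definition 1.** The corrected catalog is $\hat Q=T(X)$, where
$$T_i(x):=x_i-E[X_i\mid X_j=x_j\text{ for all }j\ne i].$$

Thus $T_i(x)=x_i-\nu_x^i(g_i)$, where $\nu^i_x$ is the posterior of $N$ given all coordinates except the $i$th. The full posterior is $\nu_x$. We make three assumptions.

**(A1) Smoothness.** The functions $V,\rho,g_i$ are smooth and $\rho>0$. Each derivative of $V$ of order at least two is bounded. For each $m$, the $C^m$ norms $\|g_i\|_m$ are bounded uniformly in $i$.

**(A2) Identifiability.** The kernels $K_d(n,n')=\frac1d\sum_ig_i(n)g_i(n')$ converge to a kernel $K$. The centered Gaussian field $F$ with covariance $K$ satisfies $E[(F(n)-F(n'))^2]>0$ for $n\neq n'$, and $\Lambda(n):=\operatorname{Cov}\nabla F(n)$ is positive definite for every $n$.

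**(A3) Curvature.** For every $n$, conditionally on $\nabla F(n)=0$, the determinant of $\nabla^2F(n)$ is not almost surely zero.

Assumption (A1) admits Gaussian, logistic and centered Student signals. It implies that $K_d\to K$ with all derivatives. Hence $F$ has smooth paths, and $\Lambda_d:=\frac1d\sum_i\nabla g_i\nabla g_i^\top\to\Lambda$ uniformly. For $k=1$, (A3) says that the limiting response curve has nonzero curvature.

The intuition is as follows. For $q\in\mathbb R^d$, define a function on $\Theta$ by
$$F_q(n):=(dJ)^{-1/2}\sum_i\psi(q_i)g_i(n).$$
An accurate correction removes, along with $g(N)$, the part of $Q$ that resembles a small change of $N$. This forces $\nabla F_{\hat Q}(N)\approx0$. Under curvature, that equation has only finitely many solutions.

Let $Z(f)$ be the set of critical points of $f\in C^3(\Theta)$. Call $f$ *Morse* if they are all interior and nondegenerate.

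**Definition 2.** For a nondegenerate critical point $c$ of $f$, and for Morse $f$, respectively, put
$$w(f,c):=\frac{\rho(c)\sqrt{\det(2\pi\Lambda(c))}}{|\det\nabla^2f(c)|},\qquad \ell(f):=\sum_{c\in Z(f)}w(f,c).$$
The *limiting loss* is
$$L:=E\sum_{c\in Z(F)}w(F,c)\log\frac{\ell(F)}{w(F,c)}.$$

Take $F$ independent of $N$, and let
$$F^*:=F-\nabla_2K(\cdot,N)^\top\Lambda(N)^{-1}\nabla F(N).$$
This is $F$ conditioned to have zero gradient at $N$.

**Lemma 1.** *The field $F$ is almost surely Morse, and for Borel $\phi\ge0$,*
$$E\sum_{c\in Z(F)}w(F,c)\phi(c,F)=E[\phi(N,F^*)].$$
*In particular, the law of $F^*$ has density $\ell$ with respect to that of $F$, and $L=E\log[\ell(F^*)/w(F^*,N)]$.*

**Proof.** We use the Kac–Rice theorem (Azaïs and Wschebor, 2009, Theorems 6.2 and 6.4, Propositions 6.5 and 6.11). A Gaussian field $f$ on $\Theta$, centered or not, with $C^3$ paths and everywhere nondegenerate gradient is almost surely Morse, and
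$$E\sum_{c\in Z(f)}\phi(c,f)=\int_\Theta E\big[\phi(n,f)\,|\det\nabla^2f(n)|\;\big|\;\nabla f(n)=0\big]\,p_{\nabla f(n)}(0)\,dn.\tag{1}$$
As an identity between finite measures, this extends from bounded continuous to Borel $\phi\geq0$.

Apply it with $f=F$ and weight $w\phi$. By (A3), the conditioned determinant is a nonzero polynomial in Gaussian variables. It is thus almost surely nonzero, and cancels. Finally, $p_{\nabla F(n)}(0)=\det(2\pi\Lambda(n))^{-1/2}$. ∎

### 2.1 Undoing the Regression

Throughout, $d$ is large, and $C,\gamma>0$ are constants that depend only on the model and may change between lines. Put $\lambda=\exp\sqrt{\log d}$. We write $\tilde O(b)$ for a quantity bounded by $C\lambda^Cb$, uniformly in all other variables. Vector norms are Euclidean, and matrices and derivatives carry operator norms.

We first collect some estimates. The bound $V(q-t)\le V(q)-t\psi(q)+Ct^2$ gives $E[e^{t\psi(Q_1)}]\le e^{Ct^2}$. So $\psi(Q_1)$ is centered and sub-Gaussian, and integration by parts gives $E[\psi'(Q_1)]=J$. Since $\psi$ is Lipschitz,
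$$\|F_q-F_{q'}\|_m\le C_m|q-q'|.\tag{2}$$

Suppose $h_i$ are independent centered random functions on a box, with $\sup_iE\|h_i\|_m^4<\infty$ for every $m$. Expanding the fourth moment in a Sobolev Hilbert space and using the Sobolev embedding gives
$$E\Big\|\sum_{i\le d}h_i\Big\|_m^4\le C_md^2.\tag{3}$$
Together with Lindeberg's theorem, this yields convergence in law $F_Q\Rightarrow F$ in $C^3(\Theta)$.

Define
$$U_q(n,n')=\sum_i\big[V(q_i+g_i(n)-g_i(n'))-V(q_i)\big],\qquad \bar U=E[U_Q].$$
The Kullback–Leibler divergence $E[V(Q_1+t)-V(Q_1)]$ is positive for $t\neq0$ and has second derivative $J$ at zero. It is therefore at least $\gamma t^2$ on the relevant bounded interval. Using $\Lambda\succ0$ near the diagonal, and compactness away from it, (A2) gives
$$\bar U(n,n')\ge\gamma d\,|n-n'|^2.\tag{4}$$

Let $\tau(q)$ be the least $t\ge1$ such that
$$\max_i|\psi(q_i)|\le t,\qquad\|F_q\|_3\le t,\qquad\|U_q-\bar U\|_2\le t\sqrt d,$$
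$$\Big\|\sum_i(\psi(q_i)^2-J)\nabla g_i\nabla g_i^\top\Big\|_0\le t^2\sqrt d .$$
By (A1) and Cauchy–Schwarz, $|\tau(q)-\tau(q')|\le C|q-q'|$. By (3) and sub-Gaussianity,
$$P(\tau(Q)>t)\le Ct^{-2}\log d.\tag{5}$$

Finally, with $\sigma_{\min}$ the least singular value, put
$$s(f,n)=\min\{1,\ \sigma_{\min}(\nabla^2f(n)),\ \operatorname{dist}(n,\partial\Theta)\}.$$
Call $(q,c)$ *$t$-regular* if $c\in Z(F_q)$, $\tau(q)\le t$ and $s(F_q,c)\ge1/t$.

**Lemma 2.** *Let $c\in Z(f)$, $\|f\|_3\le t$, $s(f,c)\ge1/t$ and $\|\tilde f-f\|_2\le\delta\le1/(8t^3)$. Then $\tilde f$ has exactly one critical point $\tilde c$ within $1/(4t^2)$ of $c$. It satisfies $|\tilde c-c|\le2t\delta$ and $s(\tilde f,\tilde c)\ge1/(2t)$.*

**Proof.** On that ball, $\|\nabla^2\tilde f-\nabla^2f(c)\|\le1/(2t)$. The map $n\mapsto n-\nabla^2f(c)^{-1}\nabla\tilde f(n)$ is therefore $\frac12$-Lipschitz there. It moves $c$ by at most $t\delta$, so it is a contraction of the ball. ∎

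The next lemma compares $T$ with the maximum likelihood residual. The derivative of that residual, $M$ below, is the identity minus a Jacobian leverage matrix (cf. St. Laurent and Cook, 1993). It is nearly singular, so the comparison has to be precise.

For a regular pair $(r,c)$, let $A$ have rows $a_i^\top=\nabla g_i(c)^\top$, and put
$$B=A^\top\operatorname{diag}(\psi'(r_i)),\quad W=\sqrt{dJ}\,\nabla^2F_r(c),\quad H=BA-W,\quad M=I-AH^{-1}B.$$
The proof will show that $H$ is invertible. Direct multiplication and Sylvester's determinant identity then give
$$M^{-1}=I-AW^{-1}B,\qquad\det M=\det(-H^{-1}W).\tag{6}$$

**Lemma 3.** *Uniformly over $2\lambda$-regular pairs $(r,c)$, with $x=r+g(c)$:*

*(a) The unique maximum likelihood estimate of $N$ from $x$ is $c$. The posterior has differential entropy $h(\nu_x)=-\frac k2\log d+O(1)$.*

*(b) Both $T(x)$ and $E[Q\mid X=x]$ are within $\tilde O(d^{-1/2})$ of $r$.*

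*(c) $\|DT(x)M^{-1}-I\|=\tilde O(d^{-1/2})$.*

*(d) $p_X(x)/|\det DT(x)|=(1+o(1))\,w(F_r,c)\,p_Q(T(x))$.*

**Proof.** Write $U=U_r(c,\cdot)$ and $z=n-c$, so that $\nu_x\propto\rho e^{-U}$. Both $U$ and $\bar U(c,\cdot)$ vanish at $c$ together with their gradients. By (4) and the definition of $\tau$,
$$U(n)\ge\gamma d|z|^2,\qquad\nabla^2U(c)=H=dJ\Lambda_d(c)+\tilde O(\sqrt d).$$
This proves the first claim of (a). The third and fourth derivatives of $U$ are $\tilde O(d)$.

*Posterior moments.* We use Laplace's method (cf. Tierney and Kadane, 1986). Each of $\nu_x$ and $\nu_x^i$ has the form $\nu\propto e^{b-U}$, with $b=\log\rho$ or $b=\log\rho+V(x_i-g_i(\cdot))$. In both cases $\nabla b$ and $\nabla^2b$ are $\tilde O(1)$ on $\Theta$.

For $|z|>\lambda d^{-1/2}$, we have $e^{b-b(c)-U}\le e^{-\gamma\lambda^2}$, which is smaller than every power of $1/d$. The ball $|z|\le\lambda d^{-1/2}$ lies in $\Theta$, and on it
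$$e^{b-b(c)-U}=e^{-z^\top Hz/2}\Big(1+\nabla b(c)^\top z-\tfrac16\nabla^3U(c)[z,z,z]+\tilde O(d^{-1})\Big).$$
The two middle terms are odd and of size $\tilde O(d^{-1/2})$. Integration gives
$$p_X(x)=p_Q(r)\,\rho(c)\,(2\pi)^{k/2}(\det H)^{-1/2}\,(1+\tilde O(d^{-1})),\tag{7}$$
$$\nu(z)=H^{-1}\nabla b(c)+\beta+\tilde O(d^{-3/2}),\qquad\nu(zz^\top)=H^{-1}+\tilde O(d^{-2}),$$
where $\beta=\tilde O(d^{-1})$ does not depend on $b$. The third and fourth moments of $z$ are $\tilde O(d^{-2})$, and $\nu(|z|^3)=\tilde O(d^{-3/2})$. In particular $\nu_x(U)=k/2+o(1)$, which with (7) completes (a).

*The value of $T$.* Put $\beta'=\beta+H^{-1}\nabla\log\rho(c)$. Taylor expansion of $g_i$ gives
$$e_i:=T_i(x)-r_i=\psi(r_i)a_i^\top H^{-1}a_i-a_i^\top\beta'-\tfrac12\operatorname{tr}\big(H^{-1}\nabla^2g_i(c)\big)+\tilde O(d^{-3/2}).$$
Thus $e_i=\tilde O(d^{-1})$. Likewise $g_i(c)-\nu_x(g_i)=\tilde O(d^{-1})$, and (b) follows.

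We have $\sum_i\psi(r_i)a_i=0$, $\sum_i\psi(r_i)\nabla^2g_i(c)=W=\tilde O(\sqrt d)$ and $\sum_i\psi(r_i)^2a_ia_i^\top=H+\tilde O(\sqrt d)$. Hence $\sum_i\psi(r_i)e_i=k+o(1)$. Since $V''$ is bounded and $|e|\to0$,
$$p_Q(T(x))=e^{-k+o(1)}p_Q(r).\tag{8}$$

*The derivative of $T$.* We have $\partial_iT_i=1$. For $j\ne i$, differentiate under the integral and expand both arguments of the covariance to third order. The moment estimates give
$$\partial_jT_i(x)=\operatorname{Cov}_{\nu_x^i}\big(g_i,\psi(x_j-g_j)\big)=-a_i^\top H^{-1}a_j\,\psi'(r_j)+\tilde O(d^{-2}).$$
So $R:=DT(x)-M$ has off-diagonal entries $\tilde O(d^{-2})$ and diagonal entries $a_i^\top H^{-1}a_i\psi'(r_i)=O(d^{-1})$. Consequently,
$$\|R\|=\tilde O(d^{-1}),\qquad\operatorname{tr}R=\operatorname{tr}(H^{-1}BA)=k+o(1).$$

By (6), $DT(x)M^{-1}-I=R-RAW^{-1}B=:R'$. The second term has rank at most $k$ and norm $\tilde O(d^{-1/2})$. Thus $R'$ has Frobenius norm $\tilde O(d^{-1/2})$ and trace $k+o(1)$. This proves (c).

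Using $|\log\det(I+R')-\operatorname{tr}R'|\le\|R'\|_{\rm Frob}^2$, we obtain
$$|\det DT(x)|=e^{k+o(1)}\,|\det W|/\det H.$$
Combining this with (7) and (8), the factors $e^k$ and the powers of $dJ$ cancel, and (d) follows. ∎

Every regular critical point now yields an exact preimage. Let $Z_d(q)$ be the set of $c$ such that $(q,c)$ is $\lambda$-regular.

**Lemma 4.** *There is an injective Borel map $\xi$ from the $\lambda$-regular pairs to $\mathbb R^d$ with $T(\xi(q,c))=q$. Let $G$ be its image, and for $X\in G$ define $N^\circ$ by $X=\xi(\hat Q,N^\circ)$. Then for Borel $\phi\ge0$,*
$$E[\phi(\hat Q,N^\circ);X\in G]=E\sum_{c\in Z_d(Q)}w_d(Q,c)\,\phi(Q,c),\tag{9}$$
*where $w_d(q,c)=(1+o(1))\,w(F_q,c)$ uniformly.*

**Proof.** Fix $(q,c)$ and consider the ball $|r-q|\le d^{-1/4}$. By (2) and Lemma 2, $F_r$ has a unique critical point $c(r)$ within $1/(4\lambda^2)$ of $c$, and $(r,c(r))$ is $2\lambda$-regular. The implicit function theorem gives $Dc(r)=-W^{-1}B$. So $x(r):=r+g(c(r))$ has derivative $M^{-1}$, by (6).

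By Lemma 3(b,c), the map
$$r\mapsto q+r-T(x(r))\tag{10}$$
is a contraction of the ball. Its fixed point $r^*$ satisfies $|r^*-q|+|c(r^*)-c|=\tilde O(d^{-1/2})$. Set $\xi(q,c)=x(r^*)$. This is a preimage of $q$, and it is Borel as a limit of iterates.

Distinct points of $Z_d(q)$ are at least $1/(4\lambda^2)$ apart. By Lemma 3(a), their images have different maximum likelihood estimates. Thus $\xi$ is injective, and $G$ is Borel.

The area formula for $T$ on $G$ gives (9), with $w_d(q,c)\,p_Q(q)$ equal to the value of $p_X/|\det DT|$ at $\xi(q,c)$. Lemma 3(d) concludes the proof, since $w(F_{r^*},c(r^*))/w(F_q,c)=1+\tilde O(d^{-1/2})$. ∎

It remains to show that the actual data are among these preimages. Define
$$\Phi_d=F_Q-\nabla_2K_d(\cdot,N)^\top\Lambda_d(N)^{-1}\nabla F_Q(N),$$
$$\Pi_q(n)=(dJ)^{-1/2}Dg(n)\Lambda_d(n)^{-1}\nabla F_q(n).$$
Then $(N,\Phi_d)\Rightarrow(N,F^*)$ and $E\|\Phi_d\|_3^4\le C$.

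**Lemma 5.** *For $1/\lambda\le t\le1$,*
$$P(s(\Phi_d,N)\le t)\le Ct^{1/(2k)},\tag{11}$$
*and the same bound holds for $F^*$ and all $t>0$. Moreover, there is an event $\mathcal E$ with $P(\mathcal E^c)\le C\lambda^{-1/(4k)}$ on which $X\in G$ and*
$$|N^\circ-N|+\|F_{\hat Q}-\Phi_d\|_3+|\hat Q-Q+\Pi_Q(N)|=\tilde O(d^{-1/2}).\tag{12}$$

**Proof.** *The bound (11).* The distance to the boundary contributes at most $Ct$. Given $N$, we have $\nabla^2\Phi_d(N)=d^{-1/2}\sum_i\eta_iS_i$, with $\eta_i=\psi(Q_i)/\sqrt J$ and bounded deterministic matrices $S_i$. Let $Y$ be the same sum with standard normal $\eta_i$. Mollify the indicator of $\{\sigma_{\min}\le2t\}$ at scale $t$ and replace the $\eta_i$ one at a time. This gives
$$P\big(\sigma_{\min}(\nabla^2\Phi_d(N))\le t\big)\le P(\sigma_{\min}(Y)\le3t)+Ct^{-3}d^{-1/2},$$
and the last term is at most $Ct$.

Carbery and Wright (2001, Theorem 8) show that a nonzero polynomial $u$ of degree at most $k$ in Gaussian variables satisfies $P(|u|\le\delta\|u\|_{L^2})\le C_k\delta^{1/k}$. By (A3) and compactness, $E[(\det Y)^2\mid N]\ge\gamma$. Hence
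$$P(\sigma_{\min}(Y)\le3t)\le P(\|Y\|>t^{-1/(2k)})+P(|\det Y|\le3\sqrt t)\le Ct^{1/(2k)}.$$
For $F^*$, no replacement is needed.

*The event.* Let $\mathcal E$ be the event that
$$\tau(Q)\le\sqrt\lambda,\qquad s(\Phi_d,N)\ge\lambda^{-1/2},\qquad\Big\|\sum_i(\psi'(Q_i)-J)\,g_i(\cdot)\nabla g_i(N)\Big\|_3\le\lambda\sqrt d.$$
The probability bound follows from (3), (5) and (11).

Let $\hat n$ be a measurable maximum likelihood estimate. Since $U_Q(N,\hat n)\le0$, (4) gives
$$|\hat n-N|\le\|U_Q-\bar U\|_1/(\gamma d).\tag{13}$$
On $\mathcal E$ this is at most $C\sqrt{\lambda/d}$, so $\hat n$ is interior. The residual $r=X-g(\hat n)$ therefore satisfies $\nabla F_r(\hat n)=0$. Also $|r-Q|\le C\sqrt\lambda$, so $\tau(r)\le C\sqrt\lambda$.

Put $v=\sqrt{dJ}(\hat n-N)$. Taylor expansion and the third condition of $\mathcal E$ give
$$r=Q-(dJ)^{-1/2}Dg(N)v+\tilde O(d^{-1/2}),\qquad F_r=F_Q-\nabla_2K_d(\cdot,N)^\top v+\tilde O(d^{-1/2}),$$
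in $\mathbb R^d$ and in $C^3$, respectively. Since $\nabla F_r(N)=\tilde O(d^{-1/2})$, the second relation forces $v=\Lambda_d(N)^{-1}\nabla F_Q(N)+\tilde O(d^{-1/2})$. Thus (12) holds with $(r,\hat n)$ in place of $(\hat Q,N^\circ)$. In particular, $(r,\hat n)$ is $\lambda/2$-regular.

By Lemma 3(b), $|\hat Q-r|=\tilde O(d^{-1/2})$. By Lemma 2, some $c\in Z_d(\hat Q)$ lies within $\tilde O(d^{-1/2})$ of $\hat n$. For the pair $(\hat Q,c)$ we have $c(r)=\hat n$ and $x(r)=X$, so $r$ is the fixed point of (10). Hence $X=\xi(\hat Q,c)$, and (12) follows. ∎

### 2.2 Complete Catalogs

We can now state the main result.

**Proposition 6.** *Assume (A1)–(A3), and let $d\to\infty$.*

*(i) With probability tending to one, $Z_d(\hat Q)=Z(F_{\hat Q})$, and $X=\xi(\hat Q,c)$ for a critical point $c$ within $d^{-1/2+o(1)}$ of $N$. The number of critical points is bounded in probability. The total variation distance between the law of $X$ given $\hat Q$ and*
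$$\sum_{c\in Z(F_{\hat Q})}\frac{w(F_{\hat Q},c)}{\ell(F_{\hat Q})}\,\delta_{\xi(\hat Q,c)}$$
*tends to zero in probability.*

*(ii) We have $I(N;X)=\frac k2\log d+O(1)$, whereas*
$$I(N;X)-I(N;\hat Q)\longrightarrow L<\infty .$$

*(iii) The total variation distance between the laws of $\hat Q$ and $Q$ tends to $E[(1-\ell(F))_+]>0$.*

**Proof.** The Morse functions form an open subset of $C^3(\Theta)$. By Lemma 2 and compactness, their critical points are locally constant in number and move continuously.

(i) Lemma 5 gives $(N^\circ,F_{\hat Q})\Rightarrow(N,F^*)$, however $N^\circ$ is defined off $G$. By Lemma 1, $F^*$ is almost surely Morse. So the number of critical points of $F_{\hat Q}$ converges in law, and with probability tending to one they all belong to $Z_d(\hat Q)$.

By (9), given $\hat Q=q$ and $X\in G$, the point $N^\circ$ has probabilities
$$P_q(c)=w_d(q,c)/\ell_d(q),\qquad\ell_d(q):=\sum_{c\in Z_d(q)}w_d(q,c).$$
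Since $P(X\notin G\mid\hat Q)\to0$ in probability, this proves (i). It also shows that, given $X\in G$,
$$-\log P_{\hat Q}(N^\circ)\Rightarrow\log[\ell(F^*)/w(F^*,N)].\tag{14}$$

(ii) We first show that the left side of (14) is uniformly integrable. Let $t=1+\|F_q\|_3$. By Taylor's theorem, any other critical point is at distance at least $2s(F_q,c)/t$ from $c\in Z_d(q)$. The open balls of radius $s(F_q,c)/t$ around these points are thus disjoint and contained in $\Theta$. With $v(q,c)=(s(F_q,c)/t)^k$, we get
$$\sum_{c\in Z_d(q)}v(q,c)\le C,\qquad |Z_d(q)|\le C\lambda^{2k}.$$
The first bound implies
$$P\big(P_{\hat Q}(N^\circ)\le e^{-y}v(\hat Q,N^\circ),\ X\in G\big)\le Ce^{-y}.$$

It therefore suffices to bound the second moment of $\log v(\hat Q,N^\circ)$. On $\mathcal E$, (12) gives $s(F_{\hat Q},N^\circ)\ge s(\Phi_d,N)/2$ and $\|F_{\hat Q}\|_3\le1+\|\Phi_d\|_3$. Also $s(\Phi_d,N)\ge\lambda^{-1/2}$ there, so (11) and $E\|\Phi_d\|_3^4\le C$ bound this contribution. On $\{X\in G\}\setminus\mathcal E$, the logarithm is $O(\log\lambda)$, and $P(\mathcal E^c)\log^2\lambda\to0$. Uniform integrability follows. Thus $L<\infty$ and
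$$H(N^\circ\mid\hat Q,X\in G)\to L.$$

On $\mathcal E$, the point $N^\circ$ is the element of $Z_d(\hat Q)$ nearest to $N$. Fano's inequality and the bound on $|Z_d|$ give $H(N^\circ\mid N,\hat Q,X\in G)\to0$. As $\xi$ is injective,
$$I(N;X\mid\hat Q,X\in G)\to L.\tag{15}$$

Next we treat $X\notin G$. The log density of $\nu_X$ is Lipschitz with constant $\kappa=C\sum_i(1+|\psi(Q_i)|)$, so the density is at most $C\kappa^k$. Hence $-\log(C\kappa^k)\le h(\nu_X)\le\log\operatorname{vol}\Theta$, and $E[h(\nu_X)^2]\le C\log^2d$. By Cauchy–Schwarz,
$$E[\,|h(\nu_X)|;X\notin G]\le C\lambda^{-1/(8k)}\log d\to0.$$
With Lemma 3(a), this gives $I(N;X)=\frac k2\log d+O(1)$. It also gives
$$P(X\notin G)\,I(N;X\mid\hat Q,X\notin G)\le E[\log\operatorname{vol}\Theta-h(\nu_X);X\notin G]\to0.\tag{16}$$

Finally, $I(N;X)-I(N;\hat Q)=I(N;X\mid\hat Q)$. Conditioning further on $1_G(X)$ changes this by at most $H(1_G(X))\to0$. So (15) and (16) prove (ii).

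(iii) By (9), the measure $P(\hat Q\in\cdot\,,X\in G)$ has density $\ell_d$ with respect to the law of $Q$. Since $F_Q\Rightarrow F$, (5) and continuity give $\ell_d(Q)\Rightarrow\ell(F)$. The distance is thus
$$E[(1-\ell_d(Q))_+]+o(1)\to E[(1-\ell(F))_+].$$
As $E[\ell(F)]=1$, a zero limit would force $\ell=1$ at every Morse function in the support of $F$. That support is a linear space and $\ell(2f)=2^{-k}\ell(f)$, so this is impossible. ∎

The constant $L$ depends only on $\rho$ and $K$. The weights favor *flat* critical points: other things being equal, the confounder most likely sits where the Hessian determinant of $F_{\hat Q}$ is smallest in absolute value.

### 2.3 Incomplete Catalogs

Suppose the regression uses all $d$ variables, but only the entries in a set $S=S_d$ are released. The critical points are then blurred by an amount determined by the fraction withheld. Let $F^S_q=(dJ)^{-1/2}\sum_{i\in S}\psi(q_i)g_i$.

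**Proposition 7.** *Assume (A1)–(A3) and $\frac1d\sum_{i\in S}g_i(n)g_i(n')\to\alpha K(n,n')$, with $0\le\alpha<1$. For continuous $u$ on $\Theta$, put*
$$\Gamma_u(f)=(1-\alpha)^{-k/2}\int_\Theta u(n)\rho(n)\exp\Big(-\frac{\nabla f(n)^\top\Lambda(n)^{-1}\nabla f(n)}{2(1-\alpha)}\Big)dn.$$
*Then*
$$E[u(N)\mid\hat Q_S]-\Gamma_u(F^S_{\hat Q})/\Gamma_1(F^S_{\hat Q})\to0\quad\text{in }L^1.$$

**Proof.** Define $\ell^u$ and $\ell^u_d$ like $\ell$ and $\ell_d$, with an extra factor $u(c)$ in each term. Apply (1) to $f+\sqrt{1-\alpha}F$. The conditioned determinant is again a nonzero polynomial, because its top-degree part is nonzero by (A3). Hence
$$E[\ell^u(f+\sqrt{1-\alpha}F)]=\Gamma_u(f).$$

The variables $\ell_d(Q)\ge0$ converge in law to $\ell(F)$, and their means $P(X\in G)$ tend to $1=E[\ell(F)]$. They are therefore uniformly integrable, and so are the $\ell_d^u(Q)$. Given $\delta>0$, choose a bounded Lipschitz $\chi$ on $C^3(\Theta)$ with $E|\chi(F)-\ell^u(F)|<\delta$. Then $E|\chi(F_Q)-\ell^u_d(Q)|<\delta$ for large $d$.

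The fields $F_Q^S$ and $F_Q-F_Q^S$ are independent, and converge in law to $\sqrt\alpha F$ and $\sqrt{1-\alpha}F$. So $E[\chi(F_Q)\mid Q_S]=\bar\chi(F_Q^S)+o(1)$ uniformly, where $\bar\chi(f)=E[\chi(f+\sqrt{1-\alpha}F)]$. Both $\bar\chi$ and $\Gamma_u$ are bounded and continuous, so
$$E|(\bar\chi-\Gamma_u)(F_Q^S)|\to E|(\bar\chi-\Gamma_u)(\sqrt\alpha F)|<\delta,$$
the last step by Jensen's inequality. As $\delta$ is arbitrary, $E[\ell_d^u(Q)\mid Q_S]-\Gamma_u(F_Q^S)\to0$ in $L^1$.

By (9) and (12), the signed measure $E[u(N);\hat Q_S\in\cdot\,]$ is therefore within $o(1)$, in total variation, of the measure with density $\Gamma_u(F^S_q)$ with respect to the law of $Q_S$. Apply this to $u$ and to $1$. Since $|\Gamma_u/\Gamma_1|\le\|u\|_0$, the claim follows. ∎

If $|S|=o(d)$, then $F^S_{\hat Q}\to0$ in probability, and the posterior tends weakly to the prior. The information about $N$ is thus spread over the whole catalog.

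### 2.4 Other Corrections

One may ask whether a different method could be equally accurate and yet forget $N$. A *correction* is any vector $\tilde Q$ computed from $X$ and independent randomness. Its excess error, summed over the catalog, is
$$\Delta(\tilde Q):=E|\tilde Q-Q|^2-E\big|E[Q|X]-Q\big|^2=E\big|\tilde Q-E[Q|X]\big|^2.$$

**Proposition 8.** *Assume (A1)–(A3). Then $E|\hat Q-Q|^2\to k/J$ and $\Delta(\hat Q)\to0$. Moreover, there is a constant $C$ such that for every $0<\varepsilon\le1$:*

*(i) Every sequence of corrections with $\limsup_d\Delta(\tilde Q)\le\varepsilon$ satisfies*
$$\liminf_d I(N;\tilde Q)\ge\tfrac k2\log(1/\varepsilon)-C.$$

*(ii) Some such sequence satisfies $\limsup_d I(N;\tilde Q)\le\frac k2\log(1/\varepsilon)+C$.*

**Proof.** By (3) and (13), $E|\hat n-N|^4\le Cd^{-2}$. The same holds uniformly when one coordinate is omitted, since this changes (4) by at most $C|n-n'|^2$. In $L^4$, the error of a conditional expectation is at most twice that of any predictor based on the same data. Thus $E(\hat Q_i-Q_i)^4\le Cd^{-2}$ and $E|\hat Q-Q|^4\le C$, and likewise for $E[Q|X]$.

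Also $E|\Pi_Q(N)|^4\le C$. By (12) and Lemma 3(b), the three vectors
$$\hat Q,\qquad E[Q|X],\qquad Q-\Pi_Q(N)\tag{17}$$
therefore differ by $o(1)$ in $L^2$. Since $E|\Pi_Q(N)|^2=k/J$, the first claims follow.

(i) Take a subsequence along which $I(N;\tilde Q)$ tends to its lower limit. By (2), $F_{\tilde Q}-F_{\hat Q}$ is bounded in probability in $C^4$, hence tight in $C^3$. Along a further subsequence, $(N,F_{\hat Q},F_{\tilde Q})\Rightarrow(N,F^*,\tilde F)$, and $\delta:=\|\tilde F-F^*\|_1$ satisfies $E[\delta]\le C\sqrt\varepsilon$. By data processing and lower semicontinuity of mutual information, it suffices to bound $I(N;\tilde F)$.

Put $Y(f)=\int_\Theta e^{-|\nabla f(n)|/\sqrt\varepsilon}dn$. Use $e^{-|\nabla\tilde F|/\sqrt\varepsilon}/Y(\tilde F)$ as a trial posterior density. Nonnegativity of relative entropy and $\nabla F^*(N)=0$ give
$$I(N;\tilde F)\ge h(N)-\frac{E|\nabla\tilde F(N)|}{\sqrt\varepsilon}-E\log Y(\tilde F)\ge h(N)-\frac{2E[\delta]}{\sqrt\varepsilon}-E\log Y(F^*).$$
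By Lemma 1 and Jensen's inequality,
$$E\log Y(F^*)\le\log E[Y(F)]+E\log\ell(F^*).$$
The density of $\nabla F(n)$ is uniformly bounded, so $E[Y(F)]\le C\varepsilon^{k/2}$. The last term equals $L+E\log w(F^*,N)$. It is finite by Proposition 6 and (11), because $w\le Cs^{-k}$.

(ii) Draw $N'$ from $\nu_X$ and put $Q'=X-g(N')$. Then $(N',Q')$ has the law of $(N,Q)$, a standard property of posterior draws (see Johnson, 2007). Round $N'$ to the nearest point $\bar N$ of a grid in $\Theta$ of mesh $\gamma\sqrt\varepsilon$, and set
$$\tilde Q=Q'-\Pi_{Q'}(\bar N).$$
The map $\Pi_q$ is $C\|F_q\|_2$-Lipschitz. Applying (17) to $(N',Q')$ gives $\limsup_d\Delta(\tilde Q)\le\varepsilon$ if $\gamma$ is small enough.

Since $Q'$ is independent of $N'$, and $N'$ is independent of $N$ given $X$,
$$I(N;\tilde Q)\le H(\bar N)+I(N;Q'\mid N')=H(\bar N)+h(N\mid N')-h(N\mid X).$$
Here $H(\bar N)\le\frac k2\log(1/\varepsilon)+C$. From $E|N-N'|^2\le C/d$ we get $h(N\mid N')\le-\frac k2\log d+C$. Proposition 6(ii) gives $h(N\mid X)\ge-\frac k2\log d-C$. ∎

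In particular, $\Delta(\tilde Q)\to0$ forces $I(N;\tilde Q)\to\infty$. Curvature matters here. With linear responses and Gaussian signals, projecting $X$ onto the orthogonal complement of the loadings gives a vector that is independent of $N$ and has total error $k/J$.

## 3 Applications

### 3.1 Periodic Responses

Let $N$ be uniform on $[0,\omega]$ with $\omega<2\pi$, and let $g_i(n)=a_i\cos n+b_i\sin n$. Suppose the pairs $(a_i,b_i)$ are bounded and their empirical second moment matrix tends to the identity. Then $F$ is a random sinusoid, $\Lambda=1$, and (A2)–(A3) hold.

The critical points of $F^*$ are $N$ and whichever of $N\pm\pi$ lies in the interval. They have equal weights, so
$$L=2\,(1-\pi/\omega)_+\log2 .$$
Asymptotically, the regression loses nothing if $N$ ranges over at most half a period, and less than one bit otherwise. For $\omega>\pi$ and large $d$, the map $T$ is not injective.

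### 3.2 Pointing Jitter

Schölkopf et al. (2015) identify pointing jitter as the main systematic error of the Kepler telescope. A second-order model for the response to a pointing offset $n$ is
$$g_i(n)=a_i^\top n+\tfrac12n^\top B_in,$$
with $B_i$ symmetric. Suppose the coefficients $(a_i,B_i)$ are bounded, and the empirical second moment matrix of their free entries has a positive definite limit. Then (A2)–(A3) hold.

A Morse quadratic has at most one critical point, so $L=0$. For Gaussian signals, that point is
$$N^\circ=-\Big(\sum_i\hat Q_iB_i\Big)^{-1}\sum_i\hat Q_ia_i .$$
With probability tending to one, this formula recovers the offset from the *corrected* fluxes to within $d^{-1/2+o(1)}$, and the iteration (10) restores the raw fluxes exactly.

More generally, for polynomial responses of degree at most $m$ satisfying (A1)–(A3), Bézout's theorem gives $L\le k\log(m-1)$.

## 4 Conclusion

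For smooth, curved responses, half-sibling regression has asymptotically optimal total error, yet it destroys only a bounded amount of information about the confounder. That amount is the mean entropy of an explicit distribution on the critical points of a conditioned Gaussian field. Every equally accurate correction also retains an unbounded amount of information. An analysis that pools a whole corrected catalog therefore cannot treat it as independent of the instrument.

The results concern exact conditional expectations, identically distributed signals and fixed $k$, and the reconstruction uses the response functions. Proposition 8(i) covers estimated regressions whose total excess error is small. We have not determined how much is retained by regressions fitted on short time series.
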